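# Stabilizing Sampling Distributions for Value-based Combinatorial Optimization: An Exact Criterion and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-based reinforcement learning for combinatorial optimization (CO) alternates a Bellman update with a least-squares fit under a sampling distribution $\sigma$. A recent analysis of this method assumes that the resulting iteration contracts. We ask which $\sigma$ make it converge for *every* convex approximation scheme. On the layered Markov decision processes that arise from CO, the answer depends on one number: the largest numerical radius $w$ of a policy's transition matrix in $L^2(\sigma)$. We show that: (1) convergence for every convex scheme holds if and only if $w<1$, and $w$ is the exact worst-case rate; (2) the limit is then within a factor $(1+w^2)/(1-w^2)$ of the best approximation, and this factor is optimal; and (3) every such $\sigma$ gives a state reached by $N$ paths more than $N^\beta/4$ times the mass of the initial state, where the exponent $\beta=\log_2\frac{3+2\sqrt2}{4}\approx0.543$ is optimal. The criterion fails without layers. For the shortest path and traveling salesman problems of size $d$, stability forces some state to have probability at most $((4+o(1))/d)^d$.

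## 1 Introduction

A solution of a combinatorial optimization (CO) problem can be built one token at a time. Davidovich, Shtern, Wasserkrug and Megiddo [1], building on Karp and Held [2], turn this process into an undiscounted Markov decision process (MDP). Its states are equivalence classes of partial solutions. The MDP is *layered*: each action either lengthens the partial solution by one token or ends the episode.

They then study fitted value iteration (FVI) through its population version, projected value iteration (PVI),
$$V_t=\Pi BV_{t-1}.$$
Here $B$ is the Bellman map, and $\Pi$ is the $\sigma$-weighted least-squares projection onto a set of value functions called the approximation scheme. Their guarantees take $\sigma$ as given and assume that $\Pi B$ contracts [1, Assumption 6].

In CO, however, the transitions are known and $\sigma$ is a design choice. The scheme is the part that is hard to inspect. This suggests a question: *which sampling distributions make PVI converge regardless of the scheme, and how evenly can they cover the states?*

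PVI can diverge, and the classical remedy restricts the fitting procedure [3, 4]. The role of $\sigma$ is well understood for the evaluation of a single policy. On-policy weights give a contraction [5, 6], and emphatic weights make the relevant matrix positive definite [7]. For given linear features there is a matrix inequality on $\sigma$ [8], an analysis through the symmetric part of the projected operator [9], and an exact spectral criterion [10].

For control, the maximum in $B$ changes the policy from one iteration to the next. The conditions in [11, 12] are sufficient ones that involve the features, as is the joint-spectral-radius certificate of Lee and Lim [13]. The closest result for general convex schemes is due to van der Laan and Kallus [14]. They obtain global convergence by changing the weights along a temperature schedule. They assume realizability and, for the hard maximum, a margin condition. We know of no earlier necessary and sufficient condition on $\sigma$ for control.

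**Contribution.** First, we characterize the stabilizing distributions of a layered MDP by the inequality $w<1$, where $w$ is the largest numerical radius of a transition matrix. The result is global, applies to the hard maximum, and needs no realizability, completeness or margin assumption. It covers distributions under which $B$ expands distances by a factor close to two. For one policy and a linear scheme, sufficiency follows from Berger's power inequality [15, 16]. The new step is a power inequality that allows the policy to change at every iteration. It also yields a threshold of $1/2$ for arbitrary non-convex schemes.

Second, we determine how uneven a stabilizing distribution must be. Karp–Held equivalence shrinks the state space by merging partial solutions. We show that a stabilizing distribution must still weight each state by a fixed power of the number of paths merged into it, and we find the optimal power.

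**Overview.** After an example in §2, we give the criterion and the error bounds in §3. The price of stability is the subject of §4, and §5 lists what remains open. Proofs are in Appendix A, except for the traveling salesman calculation, which is in Appendix B.

### 1.1 Mathematical Notation

For positive weights $\sigma$ on a finite set $\mathcal S$, we write $\langle U,V\rangle=\sum_s\sigma(s)U(s)V(s)$ and $\|V\|^2=\langle V,V\rangle$. Distances and projections refer to this norm. Rescaling $\sigma$ does not change projections, so we do not always normalize it.

## 2 Prologue: Merging States

Suppose that $k$ states all lead to one final state. Let all rewards be zero and all weights be equal. The Bellman map copies the value of the final state to its $k$ predecessors, so it has norm $\sqrt k$. An argument that combines contraction of $B$ with nonexpansiveness of $\Pi$ therefore fails.

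Now let $v$ equal $1$ on the predecessors and $\sqrt k$ on the final state. On the scheme $\{\theta v:\theta\in\mathbb R\}$, PVI is the recursion $\theta\mapsto(\sqrt k/2)\theta$, which diverges for $k\ge5$. We will see that no convex scheme has a worse rate. In particular, PVI always converges when $k\le3$. The factor $1/2$ appears because a scheme must represent both the input and the output of $B$ in order to sustain growth.

**Theorem 2.1 (Informal).** *On a layered MDP, the worst convex scheme for PVI is a line. A sampling distribution that defeats every line must grow like a power of the number of partial solutions merged into a state.*

The first assertion is delicate because numerical radii do not control products. The matrix $\left(\begin{smallmatrix}0&c\\0&0\end{smallmatrix}\right)$ and its transpose both have numerical radius $c/2$, while their alternating products grow like $c^t$. Layers will rule out this behavior.

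## 3 Stabilizing Distributions

### 3.1 Preliminaries

A *layered MDP* has a finite action set $\mathcal A$, an absorbing state $s_\infty$ of value zero, and a finite set of other states
$$\mathcal S=\mathcal S_0\sqcup\dots\sqcup\mathcal S_D.$$
From $\mathcal S_l$, every action leads into $\mathcal S_{l+1}\cup\{s_\infty\}$. We assume that some transition stays inside $\mathcal S$. The CO MDPs of [1, §3.2] are layered and deterministic. In this section transitions may be random.

For $V\in\mathbb R^{\mathcal S}$, put
$$P_aV(s)=\sum_{s'\in\mathcal S}p(s'|s,a)V(s'),\qquad BV(s)=\max_{a}\{r(s,a)+P_aV(s)\}.$$
Let $V^*$ be the fixed point of $B$. Let $\mathcal P$ be the set of transition matrices $P_\pi$ on $\mathcal S$ of all randomized Markov policies $\pi$.

A *scheme* is a nonempty closed set $\mathcal V\subseteq\mathbb R^{\mathcal S}$. We write $\Pi V$ for a nearest point of $\mathcal V$ to $V$. It is unique when $\mathcal V$ is convex.

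**Definition 3.1.** The distribution $\sigma$ is *stabilizing* if, for every convex scheme, PVI converges to a limit that does not depend on the initial point.

**Definition 3.2.** The *numerical radius* of $\sigma$ is
$$w=w(\sigma)=\max_{P\in\mathcal P}\ \max_{\|V\|=1}\langle V,PV\rangle>0 .$$

Since $|\langle V,PV\rangle|\le\langle|V|,P|V|\rangle$, the maximum is attained at some $V\ge0$ and a deterministic policy. The same inequality for complex $V$ shows that $w$ bounds the usual complex numerical radius of each $P\in\mathcal P$.

### 3.2 The Criterion

The main tool is a power inequality for changing policies.

**Lemma 3.3.** *Let $P_1,\dots,P_T\in\mathcal P$. If $x_0,\dots,x_T\in\mathbb R^{\mathcal S}$ satisfy $\|x_t\|^2\le\langle x_t,P_tx_{t-1}\rangle$ for $1\le t\le T$, then $\|x_T\|\le2w^T\|x_0\|$.*

The proof regroups the pairs (iteration $t$, layer $l$) along the diagonals $t+l=\text{const}$. A diagonal meets each layer at most once, so the policies along it combine into a single policy.

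**Theorem 3.4.** *For every layered MDP, every reward function and every $\sigma$, the following hold.*

*(i) For every convex scheme, all $V,V'$ and all $T\ge1$,*
$$\|(\Pi B)^TV-(\Pi B)^TV'\|\le2w^T\|V-V'\|.$$

*(ii) There is a line $\mathcal V=u+\mathbb Rv$ on which $\Pi B(u+\theta v)=u+w\theta v$ for all sufficiently large $\theta$.*

*(iii) If $w>1$, there are arbitrarily long segments $\mathcal V$, with $V^*$ as one endpoint, whose two endpoints are both fixed by $\Pi B$.*

*In particular, $\sigma$ is stabilizing if and only if $w(\sigma)<1$.*

The criterion does not involve the rewards. It is therefore the same for all instances in a parametrized CO family, and for every choice of infeasibility penalty. By (iii), when $w>1$ the contraction assumption of [1] fails in every norm for some compact affine scheme containing $V^*$.

The layered structure cannot be dropped, even when every policy reaches $s_\infty$ almost surely.

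**Proposition 3.5.** *There is a non-layered MDP with ten non-absorbing states and a constant positive absorption probability, for which the uniform distribution has $w<1$ and PVI diverges on a linear scheme.*

### 3.3 Approximation and Estimation Errors

As in [1], we treat the error of the PVI limit separately from the error caused by inexact regression.

**Theorem 3.6.** *Let $w<1$, let $\mathcal V$ be convex, and let $\tilde V$ be the limit of PVI.*

*(i) The limit satisfies*
$$\|\tilde V-V^*\|\le\frac{1+w^2}{1-w^2}\operatorname{dist}(V^*,\mathcal V).$$
*For each $w\in(0,1)$, this factor is attained on a two-state MDP.*

*(ii) If random iterates started at $V_0$ satisfy $\mathbb E\|V_t-\Pi BV_{t-1}\|\le\delta$ for all $t$, then*
$$\mathbb E\|V_T-\tilde V\|\le2w^T\|V_0-\tilde V\|+\frac{1+w}{1-w}\,\delta.$$

Part (ii) applies to FVI whenever each regression has expected excess loss at most $\delta^2$. Indeed, on a convex scheme the excess loss is at least $\|V_t-\Pi BV_{t-1}\|^2$ [1, §4.7].

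### 3.4 Non-convex Schemes

**Theorem 3.7.** *For every reward function, the following hold.*

*(i) If $w<1/2$, then on every scheme, and for any choice of nearest points, PVI satisfies*
$$\|V_T-V^*\|\le2(2w)^T\|V_0-V^*\|+\frac{1+2w}{1-2w}\operatorname{dist}(V^*,\mathcal V).$$
*If $w>1/2$, there are schemes containing $V^*$ on which PVI has a fixed point arbitrarily far from $V^*$.*

*(ii) If $w<1$, then every sequence with $\|V_t\|^2\le\langle V_t,BV_{t-1}\rangle$ for all $t$ satisfies*
$$\|V_T\|\le2w^T\|V_0\|+\frac{1+w}{1-w}\|B0\|.$$
*If $w>1$, some such sequence is unbounded.*

The hypothesis in (ii) says that shrinking $V_t$ toward zero does not improve the fit. It holds for any neural network whose linear output layer minimizes the population loss, however the other layers are trained. Thus no such network can diverge under a stabilizing distribution.

## 4 The Price of Stability

### 4.1 Preliminaries

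We now specialize to CO MDPs. Transitions are given by a map $\lambda(s,a)$, the first layer is $\mathcal S_0=\{s_e\}$, and every state is reachable from $s_e$. Write $s\to s'$ if some action leads from $s$ to $s'$.

Let $N(s,s')$ be the number of directed paths from $s$ to $s'$, counted as sequences of states, and let $N(s)=N(s_e,s)$. When distinct tokens lead to distinct non-absorbing states, $N(s)$ is the size of the equivalence class $s$.

**Definition 4.1.** The *price of stability* is
$$\kappa=\inf_{\sigma\text{ stabilizing}}\ \frac{\sum_s\sigma(s)}{\min_s\sigma(s)}.$$

Without the stability requirement this infimum would be $|\mathcal S|$. It matters because the optimality-gap bound of [1, §3.3] needs a uniform bound on the value error. For a probability distribution $\sigma$, the best constant in $\|V\|_\infty\le C\|V\|$ is $(\min_s\sigma(s))^{-1/2}$.

For a fixed policy, the criterion can be checked by Gaussian elimination on a forest, a standard device (see [17]). Put
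$$f(x,\ell)=\frac{x^2}{4(x-\ell)}\ \ge\ \frac x4,\qquad 0\le\ell<x.$$
For a deterministic policy $\pi$, define the *load* of each state, layer by layer, by
$$\ell_\pi(s)=\sum_{u:\ \lambda(u,\pi(u))=s}f\big(\sigma(u),\ell_\pi(u)\big).$$

**Lemma 4.2.** *The distribution $\sigma$ is stabilizing if and only if, for every deterministic $\pi$, this recursion gives $\ell_\pi(s)<\sigma(s)$ at every state.*

Checking all policies is hard in general.

**Proposition 4.3.** *Given an explicit deterministic layered MDP and integer weights $\sigma$, deciding whether $\sigma$ is stabilizing is coNP-complete, even with four layers.*

### 4.2 The Optimal Exponent

Put
$$q_W=\frac{(1+\sqrt W)^2}{4},\qquad \beta=\log_2q_2=0.5431\ldots$$

**Theorem 4.4.** *Every stabilizing $\sigma$ satisfies*
$$\sigma(s')>\tfrac14N(s,s')^\beta\,\sigma(s)\qquad\text{for all }s,s'\in\mathcal S.$$
*The weights $\sigma(s)=N(s)$ are stabilizing. Consequently,*
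$$\frac14\sum_sN(s)^\beta\ \le\ \kappa\ \le\ \sum_sN(s).$$

This excludes the two most obvious ways of sampling.

**Corollary 4.5.** *The uniform distribution is not stabilizing if some state is reached by at least $13$ paths. If some layer is reached by at least $13$ paths, then no full-support visitation distribution of episodes started at $s_e$ is stabilizing, whatever policies generate the episodes.*

The next result shows that $\beta$ cannot be increased.

**Proposition 4.6.** *Suppose that every layer has at most $W$ states, where $W\ge2$. Then $\kappa\le\sum_l|\mathcal S_l|\,q_W^{\,l}$. If $h$ consecutive layers have exactly $W$ states, with all possible transitions between neighboring ones, then $\kappa\ge q_W^{\,h-1}/4$.*

*Example 4.1 (Binary chain).* Consider maximizing $\sum_jc_j(x_j,x_{j+1})$ over $x\in\{0,1\}^D$. Identify two partial solutions when they have the same length and the same last bit. Then $W=2$, and $N(s)=2^{l-1}$ on layer $l\ge1$. Proposition 4.6 gives $\kappa=\Theta(2^{\beta D})$. The lower bound on $\kappa$ in Theorem 4.4 is therefore tight up to a constant factor.

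The exact criterion can be exponentially cheaper than a contraction argument. Testing $B$ on large multiples of an indicator function shows that it is nonexpansive only if $\sigma(s')\ge\sum_{s\to s'}\sigma(s)$. This forces $\sigma(s)\ge N(s)\sigma(s_e)$, which costs order $2^D$ in Example 4.1, compared with $\kappa\approx1.457^D$.

### 4.3 Additional Examples

We use the MDP formulations of [1, §3.4].

#### 4.3.1 Shortest Path Problem

On $d+1$ vertices, a state records the length and the last vertex of a walk. There are $d-1$ completely connected layers of width $d+1$. Proposition 4.6 gives
$$\kappa^{1/d}=(1+o(1))\,d/4 .$$
Although there are only $O(d^2)$ states, every stabilizing distribution gives some state a superexponentially small probability.

#### 4.3.2 Traveling Salesman Problem

On $d$ cities, a state records the set of visited cities and the last city. There are $O(d2^d)$ states.

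**Theorem 4.7.** *For this MDP,*
$$\big(\tfrac14-o(1)\big)\,d\ \le\ \kappa^{1/d}\ \le\ \big(\tfrac1e+o(1)\big)\,d .$$

Thus the price of stability is within an exponential factor of the number of tours.

## 5 Summary and Outlook

On a layered MDP, the numerical radius of the sampling distribution decides whether PVI converges on every convex scheme. It also gives the worst-case rate and controls the approximation error. Stabilizing distributions always exist, but they must favor states into which many partial solutions have been merged.

These are worst-case statements about schemes. They are compatible with the frequent convergence observed in [1, §4.4] for random embeddings, and they are not sample-complexity lower bounds for other algorithms.

We have not determined the constant in Theorem 4.7 or the boundary cases of Theorem 3.7. An exact criterion without layers also remains open. By Proposition 3.5, it must differ from $w<1$.

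## A Proofs

### A.1 Proofs of Section 3

We use two standard facts. First, for any $V,V'$ there is $P\in\mathcal P$ such that
$$BV-BV'=P(V-V').\tag{1}$$
Indeed, at each state the left side lies between the smallest and the largest of the numbers $P_a(V-V')(s)$, so it is a convex combination of them. This representation also underlies [13]. Second, the projection onto a closed convex set satisfies
$$\|\Pi U-\Pi U'\|^2\le\langle\Pi U-\Pi U',U-U'\rangle.\tag{2}$$

**Proof of Lemma 3.3.** We first show that, for arbitrary $z_0,\dots,z_T$,
$$\sum_{t=1}^T\langle z_t,P_tz_{t-1}\rangle\le w\sum_{t=0}^T\|z_t\|^2.\tag{3}$$
Set $z_t=0$ for $t\notin\{0,\dots,T\}$, and choose any $P_t\in\mathcal P$ for $t\notin\{1,\dots,T\}$. For $m\in\mathbb Z$, let $y_m$ be the function that agrees with $z_{m-l}$ on each layer $\mathcal S_l$. Let $Q_m$ be the matrix whose rows in $\mathcal S_l$ are those of $P_{m-l}$. Policies are chosen state by state, so $Q_m\in\mathcal P$.

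A row indexed by $s\in\mathcal S_l$ is supported on $\mathcal S_{l+1}$, where $y_m$ agrees with $z_{m-l-1}$. Hence
$$y_m(s)\,(Q_my_m)(s)=z_{m-l}(s)\,(P_{m-l}z_{m-l-1})(s).$$
Multiplying by $\sigma(s)$ and summing over $s$ and $m$ gives
$$\sum_t\langle z_t,P_tz_{t-1}\rangle=\sum_m\langle y_m,Q_my_m\rangle\le w\sum_m\|y_m\|^2=w\sum_t\|z_t\|^2,$$
which is (3).

Now take $z_t=w^{-t}x_t$ for $t<T$ and $z_T=\frac12w^{-T}x_T$. Put $a_t=w^{-2t}\|x_t\|^2$. The hypothesis and (3) give
$$\sum_{t=1}^{T-1}a_t+\tfrac12a_T\le a_0+\sum_{t=1}^{T-1}a_t+\tfrac14a_T.$$
Thus $a_T\le4a_0$. ∎

**Proof of Theorem 3.4.** (i) By (1) and (2), the differences $x_t=(\Pi B)^tV-(\Pi B)^tV'$ satisfy the hypothesis of Lemma 3.3.

(ii) Write $MV=\max_aP_aV$. Choose a unit vector $v\ge0$ attaining $w$, and a deterministic policy $\pi$ with $P_\pi v=Mv$. Then $\langle v,Mv\rangle=w$. Let $\mathcal A_s$ be the set of actions maximizing $P_av(s)$, and define $u$ by backward induction:
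$$u(s)=\max_{a\in\mathcal A_s}\{r(s,a)+P_au(s)\}.$$
For large $\theta$, the maximum in $B(u+\theta v)(s)$ is attained in $\mathcal A_s$ for every $s$. Hence $B(u+\theta v)=u+\theta Mv$. Its projection onto $u+\mathbb Rv$ is $u+w\theta v$.

(iii) Since $v\ge0$ and $BV\ge r_\pi+P_\pi V$, where $r_\pi(s)=r(s,\pi(s))$, every $U$ has a constant $C_U$ such that
$$\langle v,B(U+\theta v)-U\rangle\ge w\theta-C_U\qquad\text{for all }\theta.\tag{4}$$
Take $U=V^*$. If $w>1$, the right side exceeds $\theta$ for large $\theta$. On the segment from $V^*$ to $V^*+\theta v$, the far endpoint is then fixed. So is $V^*$.

Finally, if $w<1$, then (i) shows that a power of $\Pi B$ is a contraction. Hence PVI converges to a unique fixed point. If $w\ge1$, then (ii) gives either divergence or a ray of fixed points. ∎

**Proof of Proposition 3.5.** There are four states $a_i$, $i\in\mathbb Z_4$, and six states $u_{\{i,j\}}$ indexed by unordered pairs. From $a_i$ the only move is to $a_{i+1}$. From $u_{\{i,j\}}$ one may move to $a_{i+1}$ or to $a_{j+1}$. Each move succeeds with probability $\gamma$ and otherwise leads to $s_\infty$. Rewards are zero and all weights are $1$. Thus $B=\gamma M$, where $M$ now takes the maximum over the listed successors. Put
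$$\rho=\frac{1+\sqrt3}{2},\qquad\epsilon=\frac1{4\rho}<\frac13,\qquad\text{so that }\rho=1+2\epsilon.$$

*The numerical radius.* Let $V\ge0$ be nonzero and put $x_i=V(a_i)$. Let $y_1\ge\dots\ge y_4$ be these four values in sorted order. Minimizing over the values at the six other states gives
$$\begin{aligned}\rho\|V\|^2-\langle V,MV\rangle&\ge\rho\sum_ix_i^2-\sum_ix_ix_{i+1}-\epsilon(3y_1^2+2y_2^2+y_3^2)\\&=\tfrac12\sum_i(x_i-x_{i+1})^2+\epsilon(-y_1^2+y_3^2+2y_4^2)\\&\ge\tfrac12(y_1-y_4)^2+3\epsilon y_4^2-\epsilon y_1^2\\&\ge\Big(\frac{3\epsilon}{1+6\epsilon}-\epsilon\Big)y_1^2.\end{aligned}$$
The third line uses Cauchy–Schwarz and the fact that the total variation around the cycle is at least $2(y_1-y_4)$. The last line is positive if $y_1>0$. If $y_1=0$, then $MV=0$ and the left side is positive anyway. Hence $w=\gamma w_0$ with $w_0<\rho$ independent of $\gamma$. Choose $\gamma<1$ with $\gamma w_0<1<\gamma\rho$.

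*Divergence.* Let $U_i$ be the set of the three pair states containing $i$. Let $b=(\sqrt3-1)/2$, and take as the scheme the span of
$$v_i=\mathbf 1_{a_i}+b\mathbf 1_{U_i},\qquad i\in\mathbb Z_4.$$
The Gram matrix has entries $(1+2b^2)\delta_{ij}+b^2$. For $\theta\ge0$,
$$M\Big(\theta v_{i+1}+\theta'\sum_jv_j\Big)=\theta(\mathbf 1_{a_i}+\mathbf 1_{U_i})+\theta'\mathbf 1.$$
The inner product of this function with $v_j$ is $\theta(1+2b)\delta_{ij}$ plus a term independent of $j$. Since $(1+2b)/(1+2b^2)=\rho$, its projection has the form $\rho\theta v_i+\theta''\sum_jv_j$. Each PVI step therefore multiplies $\theta$ by $\gamma\rho>1$. ∎

The remaining proofs need a perturbed form of Lemma 3.3.

**Lemma A.1.** *Let $c>0$. Suppose that $x_t=x_t'+\eta_t$ and $\|x_t'\|^2\le c\langle x_t',P_tx_{t-1}\rangle$, with $P_t\in\mathcal P$, for $1\le t\le T$. Then*
$$\|x_T\|\le2(cw)^T\|x_0\|+2\sum_{t=1}^{T-1}(cw)^{T-t}\|\eta_t\|+\|\eta_T\|.$$

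*Proof.* Call a linear map $F$ *firm* if $\|Fz\|^2\le\langle Fz,z\rangle$ for all $z$. Whenever $\|x\|^2\le c\langle x,y\rangle$, we can write $x=cFy$ with $F$ firm. If $x=0$, take $F=0$. Otherwise take the orthogonal projection onto $\mathbb Rx$, multiplied by $\|x\|^2/(c\langle x,y\rangle)\in(0,1]$.

Thus $x_t=cF_tP_tx_{t-1}+\eta_t$ with each $F_t$ firm. By Lemma 3.3, a product of $k\ge1$ maps $F_tP_t$ has norm at most $2w^k$. Expanding the linear recursion proves the claim. ∎

**Proof of Theorem 3.6.** (i) Put $x=\tilde V-V^*$ and $z=\Pi V^*-V^*$, and assume $x\ne0$. By (1), $B\tilde V-V^*=Px$ for some $P\in\mathcal P$. The optimality condition for $\tilde V=\Pi B\tilde V$ gives $\langle Px-x,z-x\rangle\le0$. Hence
$$\langle x-Px,x\rangle\le\|x-Px\|\,\|z\|.$$
Write $Px=ax+y$ with $y\perp x$ and $\|y\|=b\|x\|$. Then $|a|\le w$, and the last inequality becomes
$$\|x\|\le\sqrt{1+\frac{b^2}{(1-a)^2}}\ \|z\|.\tag{5}$$

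By [18, Theorem 3.1], an operator $A$ with complex numerical radius at most $1$ satisfies
$$\|A\xi\|^2\le2+2\sqrt{1-|\langle A\xi,\xi\rangle|^2}$$
for every unit vector $\xi$. Applied to $P/w$, this gives $b\le w+\sqrt{w^2-a^2}$. By Cauchy–Schwarz,
$$(1-w^2)b+2wa\le w(1-w^2)+w\sqrt{(1-w^2)^2+4w^2}=2w.$$
So $b/(1-a)\le2w/(1-w^2)$, and (5) gives the stated factor.

For equality, take two states $s_0\to s_1$ with one action and $\sigma(s_0)=4w^2\sigma(s_1)$. In orthonormal coordinates $P(\xi_0,\xi_1)=(2w\xi_1,0)$, which has numerical radius $w$. Let $x=(w,1)$, so that $x-Px=(-w,1)$. Let $\mathcal V$ be the line through $V^*+x$ orthogonal to $(-w,1)$. Then $V^*+x$ is the fixed point, and
$$\|x\|=\sqrt{1+w^2},\qquad\operatorname{dist}(V^*,\mathcal V)=\frac{1-w^2}{\sqrt{1+w^2}}.$$

(ii) On each sample path, apply Lemma A.1 with $c=1$, $x_t=V_t-\tilde V$ and $x_t'=\Pi BV_{t-1}-\Pi B\tilde V$. Its hypothesis follows from (1) and (2). Take expectations and sum the geometric series. ∎

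**Proof of Theorem 3.7.** (i) Put $x_t=V_t-V^*$ and $\epsilon=\operatorname{dist}(V^*,\mathcal V)$. By (1), $y=BV_{t-1}-V^*$ equals $P_tx_{t-1}$ for some $P_t\in\mathcal P$. Since $V_t$ is a nearest point, $\|x_t-y\|\le\|y\|+\epsilon$. We can therefore write $x_t=x_t'+\eta_t$ with $\|\eta_t\|\le\epsilon$ and $\|x_t'-y\|\le\|y\|$. The last inequality is $\|x_t'\|^2\le2\langle x_t',y\rangle$, so Lemma A.1 with $c=2$ gives the bound.

If $w>1/2$, then (4) gives $\langle v,B(V^*+\theta v)-V^*\rangle>\theta/2$ for large $\theta$. Both points of the scheme $\{V^*,V^*+\theta v\}$ are then fixed.

(ii) As in the proof of Lemma A.1, $V_t=F_tBV_{t-1}$ with $F_t$ firm. By (1),
$$V_t=F_tP_tV_{t-1}+F_tB0.$$
Firm maps have norm at most $1$, so Lemma A.1 with $c=1$ and $\eta_t=F_tB0$ gives the bound.

PVI on the line $\mathbb Rv$ satisfies the hypothesis of (ii) with equality. If $w>1$, then (4) with $U=0$ shows that it diverges from $\theta v$ for large $\theta$. ∎

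### A.2 Proofs of Section 4

By Theorem 3.4, $\sigma$ is stabilizing exactly when the quadratic form
$$\langle V,V-P_\pi V\rangle=\sum_s\sigma(s)\big(V(s)^2-V(s)V(\lambda(s,\pi(s)))\big)\tag{6}$$
is positive definite for every deterministic $\pi$. Here $V(s_\infty)=0$. The form is linear in $\sigma$, so the stabilizing weights form a convex cone.

**Proof of Lemma 4.2.** Complete squares in (6), in order of increasing layer, using
$$(x-\ell)\xi^2-x\xi\zeta=(x-\ell)\Big(\xi-\frac{x\zeta}{2(x-\ell)}\Big)^2-f(x,\ell)\zeta^2.$$
Eliminating a state changes only the diagonal coefficient of its successor. The pivot at $s$ is therefore $\sigma(s)-\ell_\pi(s)$. A quadratic form is positive definite exactly when all successive pivots are positive. ∎

**Proof of Proposition 4.3.** A policy for which (6) is not positive definite is a certificate that can be checked in polynomial time. So the problem is in coNP.

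For hardness we reduce from Exact Cover by 3-Sets, which is NP-complete [19]. Given $3n$ elements and $m$ triples, form four layers: the state $s_e$, the elements, the triples, and a final state $z$. The state $s_e$ can move to any element, an element to any triple containing it, and a triple to $z$. Unused actions lead to $s_\infty$. The states in the four layers have weights $1$, $4$, $4$ and $m+3n$, respectively.

Fix a policy and first ignore the contribution of $s_e$. A triple chosen by $k$ elements has load $k$, and it can pass $f(4,k)=4/(4-k)$ to $z$. This equals $1+k$ for $k\in\{0,3\}$ and is at most $1+k-\frac23$ for $k\in\{1,2\}$. Hence the largest possible load at $z$ is $m+3n$ if an exact cover exists, and at most $m+3n-\frac23$ otherwise.

The contribution of $s_e$ raises the load of one element by at most $\frac14$, that of one triple by at most $\frac1{15}$, and that of $z$ by at most $f(4,3+\frac1{15})-f(4,3)=\frac27<\frac23$. All loads other than that of $z$ stay below the corresponding weights. By Lemma 4.2, $\sigma$ is stabilizing exactly when no exact cover exists. ∎

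The lower bounds use the following inequality. For $0\le\ell<x$, $p\in[0,1]$ and $y\in\mathbb R$,
$$pf(x,\ell)+(1-p)\frac x4\ \ge\ \frac{y^2\ell}{4}+\frac x4\big(1-(y-\sqrt p)^2\big).\tag{7}$$
It is a rearrangement of $px^2/(x-\ell)\ge2y\sqrt p\,x-y^2(x-\ell)$.

**Lemma A.2.** *Let $\sigma$ be stabilizing, and put $L(s)=\max_\pi\ell_\pi(s)<\sigma(s)$. For distinct predecessors $u_1,\dots,u_k$ of a state $s'$ and any probability vector $(p_i)$,*
$$L(s')\ge\sum_i\frac{(1+\sqrt{p_i})^2}{4}\,L(u_i).$$

*Proof.* The load at $u_i$ depends only on the actions in earlier layers. Choose those actions to attain $L(u_i)$, and send all of $u_1,\dots,u_k$ to $s'$. This gives
$$L(s')\ge f(\sigma(u_i),L(u_i))+\sum_{j\ne i}\frac{\sigma(u_j)}4.$$
Averaging over $i$ with weights $p_i$,
$$L(s')\ge\sum_i\Big[p_if(\sigma(u_i),L(u_i))+(1-p_i)\frac{\sigma(u_i)}4\Big].$$
Now apply (7) to each term with $y=1+\sqrt{p_i}$. ∎

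**Lemma A.3.** *Every probability vector $(p_i)$ satisfies $\sum_ip_i^\beta(1+\sqrt{p_i})^2/4\ge1$.*

*Proof.* We use Descartes' rule for real exponents [20]. It states that the number of positive zeros of a finite sum of real powers, counted with multiplicity, is at most the number of sign changes in its coefficients, ordered by exponent.

Since $\frac12<\beta<1$, the function
$$h(p)=\tfrac14p^\beta(1+\sqrt p)^2-p=\tfrac14p^\beta-p+\tfrac12p^{\beta+1/2}+\tfrac14p^{\beta+1}$$
has two sign changes. It vanishes at $1$ and, by the definition of $\beta$, at $\frac12$. These are therefore its only positive zeros, and both are simple. As $h>0$ near $0$, we have $h'(\frac12)<0$.

Put $g(p)=p-3p^2+2p^3$ and $C=-2h'(\frac12)>0$. Since $g(\frac12)=g(1)=0$ and $g'(\frac12)=-\frac12$, the function $h-Cg$ has a zero of multiplicity at least two at $\frac12$ and a zero at $1$. Its coefficients have signs $+,-,+,+,+,-$, with three changes. Hence it has no other positive zero, and the zero at $\frac12$ is exactly double. It is positive near $0$, so $h\ge Cg$ on $[0,1]$.

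Finally,
$$\sum_ig(p_i)=1-3\sum_ip_i^2+2\sum_ip_i^3=6\sum_{i<j<k}p_ip_jp_k\ge0.$$
Thus $\sum_ih(p_i)\ge0$, which is the claim. ∎

**Proof of Theorem 4.4.** Fix $s$. The first assertion is trivial if $s'=s$ or $N(s,s')=0$. For every other $s'$, we prove by induction on its layer that
$$L(s')\ge\tfrac14N(s,s')^\beta\sigma(s).\tag{8}$$
This suffices because $\sigma(s')>L(s')$.

If $s\to s'$, then $N(s,s')=1$, and (8) follows from $f(x,\ell)\ge x/4$. Otherwise, let $u_i$ be the predecessors of $s'$ that are reachable from $s$. The numbers $p_i=N(s,u_i)/N(s,s')$ sum to one. Lemma A.2, the induction hypothesis and Lemma A.3 give
$$L(s')\ge\tfrac14\sigma(s)N(s,s')^\beta\sum_ip_i^\beta\frac{(1+\sqrt{p_i})^2}{4}\ge\tfrac14\sigma(s)N(s,s')^\beta.$$

Now take $\sigma=N$, so that $\sum_{s\to s'}\sigma(s)=\sigma(s')$ for $s'\ne s_e$. Let $a_l$ be the norm of the restriction of $V\ne0$ to $\mathcal S_l$. For a deterministic $\pi$, the restriction of $P_\pi V$ to $\mathcal S_l$ has norm at most $a_{l+1}$. Hence
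$$\langle V,P_\pi V\rangle\le\sum_{l<D}a_la_{l+1}<\sum_{l\le D}a_l^2=\|V\|^2,$$
and $\sigma$ is stabilizing. The two bounds on $\kappa$ follow by summing over states. ∎

**Proof of Corollary 4.5.** We have $13^\beta>4$, which gives the first claim. For the second, an episode visits $s_e$ once and each layer at most once, so $\sum_{s\in\mathcal S_l}\sigma(s)\le\sigma(s_e)$. If $\sigma$ were stabilizing, Theorem 4.4 and the subadditivity of $x^\beta$ would give
$$\sum_{s\in\mathcal S_l}\sigma(s)>\tfrac14\Big(\sum_{s\in\mathcal S_l}N(s)\Big)^\beta\sigma(s_e)>\sigma(s_e).\qquad∎$$

**Proof of Proposition 4.6.** Put $\rho=\sqrt{q_W}=(1+\sqrt W)/2$. We first show that unit weights have $w\le\rho$. For $V\ge0$, let $a_l$ be the maximum of $V$ on $\mathcal S_l$, with $a_{D+1}=0$. Then
$$\langle V,PV\rangle\le\sum_l\sum_{s\in\mathcal S_l}V(s)a_{l+1}.$$
At one maximizing state in each layer, use $a_la_{l+1}\le(a_l^2+a_{l+1}^2)/2$. At every other state, use $V(s)a_{l+1}\le\rho V(s)^2+a_{l+1}^2/(4\rho)$. The total coefficient of $a_l^2$ is at most $1+(W-1)/(4\rho)=\rho$. Hence $w\le\rho$.

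Multiplying the weights on each layer $l$ by $q^l$ divides $w$ by $\sqrt q$, as the substitution $V\mapsto q^{-l/2}V$ shows. So the weights $q^l$ are stabilizing for every $q>q_W$. Letting $q\downarrow q_W$ proves the upper bound.

For the lower bound, (8) gives $L\ge\sigma(s_e)/4$ on the first of the $h$ layers. By Lemma A.2 with $p_i=1/W$, the minimum of $L$ over a layer grows by a factor of at least $q_W$ at each of the next $h-1$ steps. ∎

## B Examples in Detail

### B.1 Traveling Salesman Problem

**Proof of Theorem 4.7.** Number the cities other than the home base $1,\dots,n$, where $n=d-1$. The non-absorbing states are $s_e$, its successor $s_\emptyset$, the pairs $(X,b)$ with $b\in X\subseteq\{1,\dots,n\}$, and one final state. From $s_\emptyset$ one moves to some $(\{a\},a)$. From $(X,b)$ one moves to $(X\cup\{a\},a)$ with $a\notin X$, or to the final state when $|X|=n$. All other actions lead to $s_\infty$.

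We have $\sum_sN(s)=O(n!)$, so Theorem 4.4 gives the upper bound.

*Reduction to a recursion.* Let $\sigma$ be a stabilizing probability distribution. Averaging over relabelings of the cities preserves $\sigma(s_e)$, and it preserves stability by convexity. We may therefore assume that every state $(X,b)$ with $|X|=l$ has the same mass $\sigma_l$.

Consider the policy that always visits the lowest-numbered unvisited city. Say that a set $X$ with $|X|=l<n$ has *type* $k$ if this city is $k+1$. All types $0\le k\le l$ occur. The policy sends all $l$ states $(X,b)$ to $(X\cup\{k+1\},k+1)$.

If $b\le k$, then $X\setminus\{b\}$ has type $b-1$, and $(X,b)$ is the state to which the policy moves after visiting $X\setminus\{b\}$. The other $l-k$ states $(X,b)$ are never entered and have load zero. By induction, the load at $(X\cup\{k+1\},k+1)$ depends only on $(l,k)$. Calling it $\ell_{l,k}$, we have
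$$\ell_{l,k}=\sum_{j<k}f(\sigma_l,\ell_{l-1,j})+(l-k)\frac{\sigma_l}4<\sigma_{l+1},\qquad1\le l<n.\tag{9}$$

*A weight function.* Let $Z:[0,1]\to[1/e,1]$ be the inverse of the increasing function $z\mapsto1+e(1+\ln z-z)$. Then $Z'=Z/(e(1-Z))$ on $[0,1)$. Define
$$G=\frac{1-Z}{(e-1)Z}.$$
The function $G$ is absolutely continuous and decreases from $1$ to $0$. Direct calculation gives
$$\sqrt{-eG'}-\sqrt G=\sqrt{\frac{Z}{(e-1)(1-Z)}}>0.$$
Put
$$I(\Lambda)=\int_0^1\big(\sqrt{-\Lambda G'}-\sqrt G\big)^2\,dx.$$
The substitution $z=Z(x)$ gives $I(e)=1$, and the positivity above gives $I'(e)>0$. Fix any $\Lambda<e$ close enough to $e$ that $I(\Lambda)<1$.

*Growth of an average load.* For $0\le k\le l$, put
$$\mu_{l,k}=G\Big(\frac k{l+1}\Big)-G\Big(\frac{k+1}{l+1}\Big),\qquad\Psi_l=\sum_{k=0}^l\mu_{l,k}\,\ell_{l,k}.$$
The weights $\mu_{l,k}$ are nonnegative and sum to one. With $p_j=G(\frac{j+1}{l+1})$, equation (9) gives
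$$\Psi_l=\sum_{j=0}^{l-1}\Big[p_jf(\sigma_l,\ell_{l-1,j})+(1-p_j)\frac{\sigma_l}4\Big].$$
Apply (7) to the $j$-th term with $y_j=\sqrt{\Lambda l\,\mu_{l-1,j}}$. This yields
$$\Psi_l\ge\frac{\Lambda l}4\Psi_{l-1}+\frac{l\sigma_l}4(1-I_l),\qquad I_l=\frac1l\sum_{j=0}^{l-1}\big(y_j-\sqrt{p_j}\big)^2.$$

The number $l\mu_{l-1,j}$ is the average of $-G'$ over $[j/l,(j+1)/l]$. The corresponding step functions converge to $-G'$ in $L^1$, so their square roots converge in $L^2$. The step functions with values $p_j$ converge uniformly to $G$. Hence $I_l\to I(\Lambda)<1$. There is therefore an $l_0\ge1$, depending only on $\Lambda$, such that
$$\Psi_l\ge\frac{\Lambda l}{4}\,\Psi_{l-1}\qquad\text{for }l_0<l<n.$$

*Conclusion.* By (9) and Theorem 4.4, $\Psi_{l_0}\ge\sigma_{l_0}/4\ge\sigma(s_e)/16$, while $\Psi_{n-1}<\sigma_n\le1$. Thus, for a constant $c_\Lambda>0$ and all large $n$,
$$\frac1{\sigma(s_e)}\ge c_\Lambda\,(\Lambda/4)^n\,(n-1)!.$$
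Stirling's formula gives $\liminf_{d}\kappa^{1/d}/d\ge\Lambda/(4e)$. Letting $\Lambda\uparrow e$ completes the proof. ∎
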